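\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\asto}{\xrightarrow{\mathrm{a.s.}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of orbit-Hausdorff consistency]%
{A Short Proof of Orbit-Hausdorff Consistency\\
for Folded Normal and Gaussian Mixture Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Mallik's theorem that the set of likelihood maximizers converges to the orbit
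of the true parameter for (i) the folded normal model, (ii) finite Gaussian mixtures on a compact sieve,
and (iii) finite Gaussian mixtures with a ridge penalty $\lambda_n\to0$ satisfying $n\lambda_n\to\infty$.
All three cases follow from one deterministic inequality, valid on the whole parameter space and proved
by one integration by parts. It shows that a collapsing component of scale $\sigma$ can inflate the
average log-likelihood by at most $2D_n|\log\sigma|$, up to a uniformly vanishing term, where $D_n$ is the
Kolmogorov distance between the empirical and true distribution functions. The condition
$n\lambda_n\to\infty$ then comes from completing a square. The proof needs no envelopes, gradient bounds
or coverings of the parameter space, and it does not count observations near a collapsing component.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and prior literature}\label{sec:intro}

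A folded normal law does not determine the sign of its location parameter, and a Gaussian mixture does not
determine the labels of its components. In both models, consistency means that the whole set of likelihood
maximizers approaches the \emph{orbit} of the true parameter. The main result of Mallik \cite{Mallik} asserts
this in three settings: the folded normal model (Theorems 3.9 and 3.10 there), mixtures on a compact sieve
(Theorem 4.8), and ridge-penalized mixtures (Theorem 4.12). The first two are proved through envelopes,
a uniform law of large numbers on a compact set, a Kullback--Leibler gap and argmax stability.
For consistency in the third, where variances may collapse, only an outline is given.
We prove all three, under the same hypotheses, by a single argument.

The standard approach to consistency is that of Wald \cite{Wald} and Kiefer and Wolfowitz \cite{KW}.
Redner \cite{Redner} formulated it on quotient spaces, and Chen \cite{Chen} gives a streamlined account.
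It does not apply directly to Gaussian mixtures, whose likelihood is unbounded \cite{Day}.
Constraints that restore consistency are studied in \cite{Hathaway,TT}, penalties in
\cite{CRI,CTZ,ChenTan,Tanaka}, and the case of a common scale in \cite{Chen,LLLP}.
The usual treatment of collapse, as in \cite{CTZ,ChenTan,Tanaka}, has three stages. One bounds the number
of observations in short intervals, then partitions the parameter space according to which scales are
small, and finally runs a Wald-type argument on the pieces.

Our method comes from shape-constrained density estimation. Pal, Woodroofe and Meyer
\cite[Lemmas 1 and 2]{PWM} prove Hellinger consistency for a \emph{unimodal} density $f$ by replacing
$\log f$ with $\log(b+f)$ and integrating by parts against the empirical distribution function.
Theirs is the closest earlier argument, and Steps 2 and 3 of Lemma~\ref{lem:basic} are taken from it.
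Mixtures need not be unimodal, and for this reason Balabdaoui and Doss \cite[Section 3]{BD}, who follow
a similar route for a two-component mixture, work with the empirical distribution over larger function
classes. Our observation is that the total variation of $\log(b+f)$ is subadditive over the components
of $f$. The one-line unimodal estimate therefore extends to mixtures, at a cost linear in the log-scales.

\medskip
\paragraph{Contributions.}
The paper provides the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A deterministic inequality bounding Hellinger distance by the log-likelihood deficit on the whole
mixture parameter space (Lemma~\ref{lem:basic}). The only other lemma needed is a sequential form of
identifiability (Lemma~\ref{lem:ident}).
\item Folded normal: existence and consistency of the maximizer set (Theorem~\ref{thm:folded}).
Convergence is almost sure, where \cite{Mallik} states convergence in probability.
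\item Gaussian mixtures: almost sure consistency on sieves (Theorem~\ref{thm:sieve}), and a complete proof
of penalized consistency for $\lambda_n\to0$, $n\lambda_n\to\infty$ (Theorem~\ref{thm:pen}).
\end{enumerate}

\section{Quotient framework and a deterministic likelihood inequality}\label{sec:framework}

This section sets up notation and proves the two lemmas. The first passes from likelihood to Hellinger
distance, and the second from Hellinger distance to orbit distance. Both are stated for Gaussian mixtures,
to which the folded normal model reduces.

\subsection{Orbits and set distances}

Let a finite group $G$ act by isometries on a parameter space with Euclidean metric $d$. Write $[\theta]$
for the orbit of $\theta$, and put $d_G(\theta,\theta'):=\min_{\tau\in G}d(\theta,\tau\theta')$.
The orbit $[\theta_0]$ is a single point of the quotient, so its Hausdorff distance from the image of a
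nonempty set $A$ is
\begin{equation}\label{eq:haus}
d_{H,G}(A,[\theta_0])=\sup_{\theta\in A}d_G(\theta,\theta_0).
\end{equation}
Below, $A$ is the set of maximizers of a continuous criterion with compact upper level sets, so this
supremum is attained. It is also measurable. Indeed, it is at least $\delta$ exactly when the supremum of
the criterion over $\{d_G(\cdot,\theta_0)\ge\delta\}$ equals its overall supremum, and both can be taken
over countable dense sets.

\subsection{Mixtures and empirical quantities}

Let $\varphi(x;\mu,\sigma)$ be the $N(\mu,\sigma^2)$ density and $\Delta_{k-1}$ the closed probability
simplex in $\R^k$. For $\theta=(\pi,\mu,t)\in\Theta_k:=\Delta_{k-1}\times\R^k\times\R^k$, set
\[
f_\theta(x):=\sum_{j=1}^k\pi_j\,\varphi(x;\mu_j,\sigma_j),\qquad \sigma_j:=e^{t_j}.
\]
The group $G=\mathfrak S_k$ acts on $\Theta_k$ by relabeling components.
Fix any $\theta_0\in\Theta_k$, and let $X_1,X_2,\dots$ be i.i.d.\ with density $f_0:=f_{\theta_0}$,
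distribution function $F$ and empirical distribution functions $F_n$. Define
\begin{gather*}
M_n(\theta):=\frac1n\sum_{i=1}^n\log f_\theta(X_i),\qquad
M_0:=\int f_0\log f_0,\qquad
D_n:=\sup_x|F_n(x)-F(x)|,\\
H^2(\theta):=\int\big(\sqrt{f_\theta}-\sqrt{f_0}\big)^2=2-2\int\sqrt{f_\theta f_0}.
\end{gather*}
Both $M_0$ and $\int\sqrt{f_0}$ are finite, since $f_0$ has Gaussian tails and $|\log f_0(x)|=O(1+x^2)$.
Also $0<D_n\le1$, since $F$ is continuous and $F_n$ is not.

Apart from the strong law of large numbers, the consistency proofs use only two probabilistic facts.
They are due to Glivenko--Cantelli and to Kolmogorov, and hold for every i.i.d.\ real sample
\cite[Theorem 19.1 and Corollary 19.21]{vdV}:
\begin{equation}\label{eq:Dn}
D_n\asto0,\qquad nD_n^2=O_p(1).
\end{equation}

\subsection{From likelihood to Hellinger distance}

\begin{lemma}[Likelihood inequality]\label{lem:basic}
For every sample and every $\theta=(\pi,\mu,t)\in\Theta_k$,
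\begin{equation}\label{eq:basic}
H^2(\theta)\ \le\ M_n(\theta_0)-M_n(\theta)+2D_n\sum_{j=1}^k|t_j|+r_n,
\end{equation}
where
\[
r_n:=|M_n(\theta_0)-M_0|+2D_n\int\sqrt{f_0}+2kD_n\log\frac{2}{D_n^2}.
\]
The remainder $r_n$ does not depend on $\theta$, and $r_n\asto0$.
\end{lemma}

\begin{proof}
Fix the sample and $\theta$. Put $b:=D_n^2\in(0,1]$ and $\psi:=\log(b+f_\theta)$.

\medskip
\noindent\textbf{Step 1 (variation is subadditive over components).}
Let $u_j:=\pi_j\varphi(\cdot;\mu_j,\sigma_j)$. Since $f_\theta\ge u_j$ for each $j$,
\[
|\psi'|\le\sum_j\frac{|u_j'|}{b+f_\theta}\le\sum_j\frac{|u_j'|}{b+u_j}=\sum_j\big|(\log(b+u_j))'\big|.
\]
The function $\log(b+u_j)$ rises from $\log b$ to at most $\log(b+e^{-t_j})\le\log2+|t_j|$, and then
falls back to $\log b$. Hence
\[
\int|\psi'|\le2k\log(2/b)+2\sum_j|t_j|.
\]

\medskip
\noindent\textbf{Step 2 (integration by parts).}
As $\psi$ is bounded and $F_n-F$ vanishes at $\pm\infty$,
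\[
M_n(\theta)\le\int\psi\,dF_n=\int\psi\,dF-\int(F_n-F)\,\psi'\le\int\psi\,dF+D_n\int|\psi'|.
\]

\medskip
\noindent\textbf{Step 3 (the population term).}
By $\log z\le2\sqrt z-2$ and $\sqrt{b+f_\theta}\le\sqrt b+\sqrt{f_\theta}$,
\[
\int\psi\,dF-M_0=\int f_0\log\frac{b+f_\theta}{f_0}
\le2\int\sqrt{f_0\,(b+f_\theta)}-2
\le2\sqrt b\int\sqrt{f_0}-H^2(\theta).
\]

Substituting Steps 1 and 3 into Step 2 gives \eqref{eq:basic}. Finally, $r_n\asto0$ by the strong law
and \eqref{eq:Dn}.
\end{proof}

\subsection{From Hellinger distance to orbit distance}

The next lemma combines Teicher's identifiability argument \cite{Teicher} (see also \cite{YS}) with the
device of letting parameters reach infinity \cite{KW}. Its second part uses the hypothesis on mixtures
made in \cite{Mallik}.

\begin{assumption}[Exact order]\label{ass:order}
The weights $\pi_{0j}$ are all positive, and the $k$ pairs $(\mu_{0j},t_{0j})$ are distinct.
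\end{assumption}

\begin{lemma}[Identifiability along sequences]\label{lem:ident}
Let $\theta_n=(\pi_n,\mu_n,t_n)\in\Theta_k$ satisfy $H^2(\theta_n)\to0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\pi_{0l}>0$, then $\min_j\|(\mu_{nj},t_{nj})-(\mu_{0l},t_{0l})\|\to0$.
\item Under Assumption~\ref{ass:order}, $d_G(\theta_n,\theta_0)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find, within any subsequence, a further subsequence along which the conclusions hold.
We may therefore assume that $\theta_n\to(\bar\pi,\bar\mu,\bar t)$ in $[-\infty,\infty]^{3k}$.
Let $J$ be the set of $j$ for which $\bar\mu_j$ and $\bar t_j$ are both finite. We have
\[
\varphi(x;\mu,\sigma)\le\min\Big\{\frac1\sigma,\ \frac{\sigma}{(x-\mu)^2}\Big\}.
\]
Thus a component $j\notin J$ tends to $0$ at every $x\ne\bar\mu_j$: use the first bound if
$\bar t_j=+\infty$, and the second otherwise. Outside a finite set, it follows that
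\[
f_{\theta_n}\to h:=\sum_{j\in J}\bar\pi_j\,\varphi(\cdot;\bar\mu_j,e^{\bar t_j}).
\]
Fatou's lemma gives $\int(\sqrt h-\sqrt{f_0})^2=0$, so $h=f_0$ everywhere by continuity.

Distinct normal densities are linearly independent. Indeed, among the terms of a nontrivial linear
combination, the one with lexicographically largest $(\sigma,\mu)$ dominates the others as $x\to+\infty$.
So $h=f_0$ implies
\[
\sum_{j\in J}\bar\pi_j\,\delta_{(\bar\mu_j,\bar t_j)}=\sum_{l=1}^k\pi_{0l}\,\delta_{(\mu_{0l},t_{0l})},
\]
which proves (i). Under Assumption~\ref{ass:order} the right side has $k$ distinct atoms. Then $|J|=k$
and $(\bar\pi,\bar\mu,\bar t)$ is a relabeling of $\theta_0$, which proves (ii).
\end{proof}

\section{Folded normal model: existence and orbit-level consistency}\label{sec:folded}

Attaching random signs turns a folded normal sample into a sample from a symmetric two-component mixture.
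The two lemmas then apply, whether or not the true location is zero.

\subsection{Model and symmetrization}

For $\xi=(\mu,\sigma)\in\R\times(0,\infty)$, the absolute value of an $N(\mu,\sigma^2)$ variable has density
\[
p(y;\xi):=\varphi(y;\mu,\sigma)+\varphi(y;-\mu,\sigma),\qquad y\ge0.
\]
In this section $G=\{\pm1\}$ acts by changing the sign of $\mu$. Let $Y_1,Y_2,\dots$ be i.i.d.\ with
density $p(\cdot;\xi_0)$, where $\xi_0=(\mu_0,\sigma_0)$, and put
\[
L_n(\xi):=\frac1n\sum_{i=1}^n\log p(Y_i;\xi),\qquad
\bar Y_n:=\frac1n\sum_{i=1}^nY_i,\qquad
s_n^2:=\frac1n\sum_{i=1}^n(Y_i-\bar Y_n)^2.
\]
For $n\ge2$ we have $s_n^2>0$ almost surely, because $Y_1$ has a density.

Let $\theta(\xi):=\big((\tfrac12,\tfrac12),(\mu,-\mu),(\log\sigma,\log\sigma)\big)\in\Theta_2$, so that
$f_{\theta(\xi)}(x)=\tfrac12p(|x|;\xi)$. Let $X_i:=S_iY_i$, where the $S_i$ are i.i.d.\ fair signs
independent of the data. Then the $X_i$ are i.i.d.\ with density $f_{\theta_0}$ for
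$\theta_0:=\theta(\xi_0)$, and
\begin{equation}\label{eq:sym}
L_n(\xi)=M_n(\theta(\xi))+\log2.
\end{equation}

\subsection{Existence and consistency}

\begin{theorem}[Consistency of the folded normal MLE]\label{thm:folded}
Let $\mu_0\in\R$ and $\sigma_0>0$. The set $\widehat\Xi_n:=\arg\max_{\R\times(0,\infty)}L_n$ is nonempty
and compact whenever $s_n^2>0$, and
\[
d_{H,G}\big(\widehat\Xi_n,[\xi_0]\big)\asto0.
\]
\end{theorem}

\begin{proof}
For $y\ge0$ we have $p(y;\xi)\le2\varphi(y;|\mu|,\sigma)$, a bound also used in \cite{Mallik}.
Taking logarithms, averaging, and using $2<\sqrt{2\pi}$ gives
\begin{equation}\label{eq:coercive}
-L_n(\mu,\sigma)\ge\log\sigma+\frac{s_n^2+(|\mu|-\bar Y_n)^2}{2\sigma^2}.
\end{equation}
If $s_n^2>0$, this bounds first $|\log\sigma|$ and then $|\mu|$ on each upper level set of the continuous
function $L_n$. These sets are therefore compact, which proves the first claim.

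Fix a sample path on which $D_n\to0$, $r_n\to0$ and $s_n^2\to\Var(Y_1)>0$; almost every path qualifies.
On it, $L_n(\xi_0)\to M_0+\log2$. Choose $\xi_n=(\mu_n,\sigma_n)\in\widehat\Xi_n$ farthest from $[\xi_0]$.
Since $L_n(\xi_n)\ge L_n(\xi_0)$, \eqref{eq:coercive} shows that $|\log\sigma_n|$ stays bounded.
By \eqref{eq:sym} and Lemma~\ref{lem:basic},
\[
H^2(\theta(\xi_n))\le4D_n|\log\sigma_n|+r_n\to0.
\]
Lemma~\ref{lem:ident}(i) now gives $\min_\pm\|(\pm\mu_n,\log\sigma_n)-(\mu_0,\log\sigma_0)\|\to0$.
Hence $d_G(\xi_n,\xi_0)\to0$.
\end{proof}

\section{Finite Gaussian mixtures: sieves and penalization}\label{sec:mixtures}

We return to $\Theta_k$ and $G=\mathfrak S_k$. It remains to control the term $2D_n\sum_j|t_j|$ in
\eqref{eq:basic}. A sieve bounds it directly, and a ridge penalty absorbs it.

\subsection{Compact sieves}

For $m\ge1$ and $0<\varepsilon\le1/k$, let
\[
\mathcal S_{m,\varepsilon}:=\{\theta\in\Theta_k:\ \pi_j\ge\varepsilon,\ |\mu_j|\le m,\ |t_j|\le m
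\text{ for all }j\}.
\]

\begin{theorem}[Consistency on a fixed sieve]\label{thm:sieve}
Suppose that Assumption~\ref{ass:order} holds and $\theta_0\in\mathcal S_{m,\varepsilon}$. Then
$\widehat\Theta_n:=\arg\max_{\mathcal S_{m,\varepsilon}}M_n$ is nonempty and compact, and
\[
d_{H,G}\big(\widehat\Theta_n,[\theta_0]\big)\asto0.
\]
\end{theorem}

\begin{proof}
The first claim holds because $M_n$ is continuous and the sieve is compact. Choose
$\theta_n\in\widehat\Theta_n$ farthest from $[\theta_0]$. Since $M_n(\theta_n)\ge M_n(\theta_0)$,
Lemma~\ref{lem:basic} gives $H^2(\theta_n)\le2kmD_n+r_n\asto0$. Apply Lemma~\ref{lem:ident}(ii).
\end{proof}

\subsection{Ridge penalization on the full space}

Let $g(\theta):=\sum_j(\mu_j^2+t_j^2)$. For $\lambda_n>0$, put
\[
\widehat\Theta_n^{\mathrm{pen}}:=\arg\max_{\theta\in\Theta_k}\big\{M_n(\theta)-\lambda_ng(\theta)\big\}.
\]

\begin{theorem}[Existence and consistency of the penalized MLE]\label{thm:pen}
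Suppose that Assumption~\ref{ass:order} holds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every sample and every $\lambda_n>0$, the set $\widehat\Theta_n^{\mathrm{pen}}$ is nonempty
and compact.
\item If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then
$d_{H,G}\big(\widehat\Theta_n^{\mathrm{pen}},[\theta_0]\big)\pto0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) Existence.}
Since $f_\theta\le\max_je^{-t_j}\le e^{\sqrt{g(\theta)}}$, the criterion is at most
$\sqrt{g(\theta)}-\lambda_ng(\theta)$, which tends to $-\infty$ as $g(\theta)\to\infty$.
The criterion is continuous and $\Delta_{k-1}$ is compact, so the upper level sets are compact.

\medskip
\noindent\textbf{(ii) Consistency.}
Let $\theta\in\widehat\Theta_n^{\mathrm{pen}}$. Comparison with $\theta_0$ gives
$M_n(\theta_0)-M_n(\theta)\le\lambda_ng(\theta_0)-\lambda_n\sum_jt_j^2$.
Insert this in \eqref{eq:basic} and complete the square:
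\begin{equation}\label{eq:pen}
H^2(\theta)\le\lambda_ng(\theta_0)+\sum_{j=1}^k\big(2D_n|t_j|-\lambda_nt_j^2\big)+r_n
\le\lambda_ng(\theta_0)+k\,\frac{nD_n^2}{n\lambda_n}+r_n=:B_n.
\end{equation}
The bound $B_n$ does not depend on $\theta$, and $B_n\pto0$ by \eqref{eq:Dn}.
Given $\delta>0$, Lemma~\ref{lem:ident}(ii) shows that
$\eta:=\inf\{H^2(\theta):\theta\in\Theta_k,\ d_G(\theta,\theta_0)\ge\delta\}$ is positive. Therefore
\[
\Pp\Big(d_{H,G}\big(\widehat\Theta_n^{\mathrm{pen}},[\theta_0]\big)\ge\delta\Big)\le\Pp(B_n\ge\eta)\to0.
\qedhere
\]
\end{proof}

\begin{remark}[Almost sure convergence]
The Smirnov--Chung law of the iterated logarithm states that $nD_n^2=O(\log\log n)$ almost surely
\cite[Section 19.1]{vdV}. So if $\lambda_n\to0$ and $n\lambda_n/\log\log n\to\infty$, then $B_n\asto0$
and the convergence in (ii) is almost sure.
\end{remark}

\section{Discussion and further directions}\label{sec:discussion}

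\subsection{Comparison with earlier proofs}

Wald-type proofs rely on regularity of $\log f_\theta(x)$ in $\theta$. This fails as a scale tends to zero,
so that region must first be excluded by a separate argument. Lemma~\ref{lem:basic} relies on variation
in $x$, which grows only like $|\log\sigma|$. It replaces the envelope, gradient, finite-net and argmax
lemmas of \cite{Mallik}, as well as the counting and partitioning stages of \cite{CTZ,ChenTan,Tanaka}.

The earlier penalized theorems concern penalties on the scales alone, and their hypotheses differ from
those of Theorem~\ref{thm:pen}. For the penalty $n\lambda_n(\log\sigma)^2$, condition C3 of \cite{ChenTan}
requires $n\lambda_n$ to be at least of order $\log n$. Theorem 2 of \cite{Tanaka} requires the total
penalty at $\theta_0$ to stay bounded.

\subsection{Extensions}

Two extensions need no new argument.
\begin{enumerate}[label=(\roman*),leftmargin=*]
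\item \emph{Approximate maximizers.} The consistency proofs use only that the fitted criterion is at least
its value at the truth. A vanishing slack merely adds to $r_n$.
\item \emph{Growing sieves.} The bound $2kmD_n+r_n$ does not use the constraints on weights or means.
By \eqref{eq:Dn}, consistency in probability holds on any sieves
$\mathcal S_{m_n,\varepsilon_n}\ni\theta_0$ with $m_n=o(\sqrt n)$.
\end{enumerate}

\subsection*{Limitations}

The argument is one-dimensional. It is also less sharp than counting at extremely small scales:
Tanaka and Takemura \cite{TT} allow $\sigma_j\ge\exp(-n^a)$ for every $0<a<1$, whereas \eqref{eq:basic}
is useful only for $|t_j|=o(\sqrt n)$. We have not revisited the regular $\sqrt n$ limit theory recalled
in \cite{Mallik}.

\appendix

\section{The folded normal profile and the $n^{1/4}$ limit at $\mu_0=0$}\label{app:profile}

The consistency proofs do not use the profile analysis or the nonregular limit in
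\cite[Theorem 3.6 and Appendix D]{Mallik}. For completeness we derive both by inverting a monotone
estimating equation, a standard device from Huber \cite{Huber}.

Let $\rho(u):=\tanh(u)/u$, with $\rho(0):=1$. In the notation of Section~\ref{sec:folded}, fix $\sigma>0$
and define
\[
W_n(\mu):=\frac1n\sum_{i=1}^nY_i^2\,\rho\Big(\frac{Y_i\mu}{\sigma^2}\Big)-\sigma^2,\qquad\mu\ge0.
\]

\begin{theorem}[Profile maximizer and its limit at known scale]
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $s_n^2>0$, the maximizers of $L_n(\cdot,\sigma)$ are $\pm\hat\mu_n(\sigma)$, where
$\hat\mu_n(\sigma)=0$ if $n^{-1}\sum_iY_i^2\le\sigma^2$, and otherwise $\hat\mu_n(\sigma)$ is the unique
positive zero of $W_n$. In particular, every point of $\widehat\Xi_n$ has the form
$(\pm\hat\mu_n(\hat\sigma),\hat\sigma)$.
\item If $\mu_0=0$, then $n^{1/4}\hat\mu_n(\sigma_0)\dto\sqrt{\max(Z,0)}$, where $Z\sim N(0,2\sigma_0^4)$.
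\end{enumerate}
\end{theorem}

\begin{proof}
Up to a term free of $\mu$, $\log p(y;\xi)$ equals $\log\cosh(y\mu/\sigma^2)-\mu^2/(2\sigma^2)$.
Hence $L_n$ is even in $\mu$, and $\partial_\mu L_n=\mu\sigma^{-4}W_n(\mu)$ for $\mu\ge0$.
Since $\tanh$ is bounded and strictly concave on $[0,\infty)$, $\rho$ decreases strictly from $1$ to $0$
there. Thus $W_n$ decreases strictly and continuously from $n^{-1}\sum_iY_i^2-\sigma^2$ to $-\sigma^2$.
This proves (i), and shows that for $u\ge0$,
\[
\hat\mu_n(\sigma)\le u\iff W_n(u)\le0.
\]

For (ii), take $\sigma=\sigma_0$ and fix $x\ge0$. There is a constant $C$ with
$|\rho(u)-1+u^2/3|\le Cu^4$ for all $u$, by Taylor's theorem for $|u|\le1$ and boundedness of $\rho$
elsewhere. Since $\E Y_1^6<\infty$,
\[
\sqrt n\,W_n(xn^{-1/4})
=\frac1{\sqrt n}\sum_{i=1}^n(Y_i^2-\sigma_0^2)
-\frac{x^2}{3\sigma_0^4}\cdot\frac1n\sum_{i=1}^nY_i^4+O_p(n^{-1/2}).
\]
As $\E Y_1^2=\sigma_0^2$ and $\E Y_1^4=3\sigma_0^4$, the right side converges in distribution to $Z-x^2$.
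Therefore $\Pp(n^{1/4}\hat\mu_n(\sigma_0)\le x)\to\Pp(Z\le x^2)$, which is (ii).
\end{proof}

\end{document}
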